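# Sequential Prior Updates with No Complexity Term: The Exact Price of Certifying on Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central aim of PAC-Bayesian analysis is to learn from all the data and to certify the result on the same data. Recursive PAC-Bayes (Wu et al., 2024) showed that confidence can be carried through a sequence of prior updates. However, it pays a KL divergence at every update, and nothing ensures that the final bound is close to the true loss.

We show that Bayesian (Gibbs) updates need no complexity term. Suppose that $T$ chunks of data are absorbed with distinct learning rates $\beta_1,\dots,\beta_T$. For every prior, data distribution, and loss in $[0,1]$, an explicit linear combination of the $T$ *training* losses of the final posterior locates its expected loss in an interval of length $\prod_t\tanh(\beta_t/4)+o(1)$. This length is exactly optimal among certificates that do not inspect the prior. If the rates may vary in any fixed interval, however short, the expected loss can be certified to polynomially small error, and we determine the optimal exponent. With a single learning rate, vanishing error is impossible even when the prior is known.

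## 1 Introduction

A Bayesian learner absorbs data chunk by chunk and sets none of them aside. A frequentist guarantee is most easily obtained from data that the learner has not seen. PAC-Bayes reconciles the two by adding a divergence $\mathrm{KL}(\rho\|\pi)$ between the posterior and the prior to the training loss (McAllester, 1998). In large models this divergence can be proportional to the sample size $n$, and then the bound may remain far from the truth.

Data-informed priors reduce the divergence, but the data that trained the prior drop out of the bound (Ambroladze et al., 2007). Wu et al. (2024) identified this loss of confidence information as the obstacle to a frequentist account of sequential learning, and introduced Recursive PAC-Bayes to bring the early chunks back. Their work raises a quantitative question. *Once a chunk has been used for training, how much can it still tell us about the expected loss of the result?*

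We answer this question for Bayesian updates. Each chunk absorbed with a new learning rate $\beta$ multiplies the worst-case uncertainty about the expected loss by exactly $\tanh(\beta/4)$, whatever the size of the model. For example, a posterior trained with rate $1$ has an irreducible uncertainty of $0.245$. A posterior trained on three chunks with rates $2,1,\frac12$ has an uncertainty of $0.014$. The certificate requires only the training losses of one draw from the posterior.

Complexity-free bounds for Gibbs posteriors with a single rate $\beta$ are known from localization, privacy, and stability (Catoni, 2007; Lever et al., 2013; Dziugaite and Roy, 2018; Maurer, 2024). Their slack is of order $\beta+n^{-1/2}$, up to logarithms. For fixed $T$ and $\beta\le1$, spreading $T$ rates over $[\beta,2\beta]$ reduces this to $\beta^T+n^{-1/2}$. Letting $T$ grow makes the slack vanish even at constant $\beta$.

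Other analyses of Gibbs posteriors do not give tightness for all priors. The exact formula of Aminian et al. (2021) involves the unknown data distribution. Watanabe (2010) and Wang and Yang (2026) work within singular learning theory, and Maurer et al. (2025) evaluate the complexity term by integrating training losses over temperatures. Confidence intervals from cross-validation rely on stability (Bayle et al., 2020). Gastpar et al. (2024) showed that uniformly tight bounds cannot exist in broad overparameterized settings. We prove that the batch Gibbs posterior meets such an obstruction too, and that varying the learning rate removes it.

Section 2 reviews earlier uses of the training data and presents the idea. Section 3 proves extrapolation inequalities for bounded random variables. Section 4 gives the generalization bounds, Section 5 gives matching lower bounds, and Section 6 concludes.

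## 2 From data-informed priors to extrapolation in the learning rate

Let $\mathcal D$ be a distribution on a space $\mathcal Z$, let $\mathcal H$ be a set of prediction rules, and let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a measurable loss. Write $L(h)=\mathbb E_{Z\sim\mathcal D}[\ell(h,Z)]$, and let $\hat L(h,U)$ be the average loss on a sample $U$. An i.i.d. sample $S$ of size $n$ is divided into chunks $S_1,\dots,S_T$ of fixed sizes $n_1,\dots,n_T\ge1$. Starting from any prior $\pi_0$ independent of $S$, the learner updates

$$\pi_t(dh)\propto\exp\Big(-\beta_t\sum_{z\in S_t}\ell(h,z)\Big)\,\pi_{t-1}(dh).\tag{1}$$

The learning rates $\beta_t>0$ are distinct and fixed in advance. Rule (1) is Bayes' rule with likelihood $e^{-\beta_t\ell}$. It also minimizes the linear PAC-Bayes objective $\mathbb E_\pi[\hat L(h,S_t)]+\mathrm{KL}(\pi\|\pi_{t-1})/(\beta_tn_t)$.

**Uninformed priors.** The PAC-Bayes-kl inequality (Seeger, 2002) evaluates $\pi_T$ on all of $S$ and pays $\mathrm{KL}(\pi_T\|\pi_0)/n$.

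**Data-informed priors.** Taking $\pi_{T-1}$ as the prior changes the payment to $\mathrm{KL}(\pi_T\|\pi_{T-1})/n_T$. Only the last chunk counts as evidence.

**Recursive PAC-Bayes.** Wu et al. bound the loss of $\pi_t$ by an excess loss plus a multiple of the bound for $\pi_{t-1}$. Early posteriors are evaluated on later chunks, and every step contributes a divergence.

**Extrapolation (new).** We evaluate the final posterior on each chunk separately. Define

$$\gamma_t=\tanh\frac{\beta_t}4,\qquad \Gamma=\prod_{t=1}^T\gamma_t,\qquad d_t=\prod_{s\ne t}\tanh\frac{\beta_s-\beta_t}{4},\qquad a_t=\frac{\Gamma}{\gamma_td_t},$$

and the *extrapolated loss*

$$\tilde L(h)=\sum_{t=1}^Ta_t\,\hat L(h,S_t).\tag{2}$$

The construction rests on three observations.

- A test point is a training point with learning rate zero. Thus $L(h)$ should be the value at zero of a curve whose values at $\beta_1,\dots,\beta_T$ are the training losses.
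- Changing the rate of one point exponentially tilts the law of its loss under the posterior. This loss is a random variable in $[0,1]$, however large the model is.
- The mean of such a variable is an analytic function of the tilt in a strip of half-width $\pi$. The $a_t$ are Lagrange extrapolation coefficients adapted to this strip.

For the rates $(2,1,\frac12)$ the coefficients are approximately $(0.35,-1.89,2.54)$. If one rate tends to zero, then $\Gamma\to0$ and (2) becomes the test loss on that chunk.

Extrapolation in a nuisance parameter is familiar from SIMEX (Cook and Stefanski, 1994), and complex analysis gives sharp rates for it in population recovery (Polyanskiy et al., 2017). The difficulty here is that the training losses of a learned rule are dependent, through a model about which we assume nothing.

## 3 Extrapolation inequalities for bounded random variables

For a random variable $Y\in[0,1]$, a real number $b$, and $p\in[0,1]$, put

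$$m_Y(b)=\frac{\mathbb E[Ye^{-bY}]}{\mathbb E[e^{-bY}]},\qquad \sigma_p(b)=\frac{pe^{-b}}{1-p+pe^{-b}}.$$

So $\sigma_p$ is the tilted mean of a Bernoulli variable. We use the coordinates $x=e^{-b}$ and $\theta=(1-p)/p\in[0,\infty]$, in which

$$\sigma_p(b)=\frac{x}{x+\theta},\qquad \frac1{1-p+pe^{-b}}=\frac{1+\theta}{x+\theta}.$$

Values at $\theta=\infty$ are understood as limits.

### 3.1 Reduction to Bernoulli variables

We need the following characterization of Stieltjes functions (Schilling et al., 2012, Chapter 7). Suppose that $g$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, and has $\operatorname{Im}g\le0$ in the upper half-plane. Then

$$g(x)=\alpha+\int_{[0,\infty)}\frac{\nu(d\theta)}{x+\theta}\tag{3}$$

for some $\alpha\ge0$ and a positive measure $\nu$. The second identity below is a standard consequence, which we include for completeness.

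**Theorem 1 (Bernoulli mixtures).** *For every $Y\in[0,1]$ there are probability measures $\mu,\mu'$ on $[0,1]$ such that, for all real $b$,*

$$m_Y(b)=\int\sigma_p(b)\,\mu(dp),\qquad\frac1{\mathbb E[e^{-bY}]}=\int\frac{\mu'(dp)}{1-p+pe^{-b}}.$$

*Proof.* Let $\varphi(x)=\mathbb E[x^Y]$, and let $x=re^{i\psi}$ with $0<\psi<\pi$. All values of $x^Y$ have argument in $[0,\psi]$, so $\varphi(x)\ne0$ and $\operatorname{Im}\varphi(x)\ge0$. Hence (3) applies to $1/\varphi$. Since $\varphi(1)=1$, the measure $\nu(d\theta)/(1+\theta)$, with an atom $\alpha$ added at infinity, is the required $\mu'$.

Now let $M(x)=\mathbb E[Yx^Y]/\varphi(x)$, and let $Y'$ be an independent copy of $Y$. By symmetrization,

$$\operatorname{Im}M(x)=\frac{\mathbb E\big[r^{Y+Y'}(Y-Y')\sin(\psi(Y-Y'))\big]}{2|\varphi(x)|^2}\ge0,$$

because $|\psi(Y-Y')|<\pi$. Hence (3) applies to $1-M$. This function is at most $1$ on $(0,\infty)$, so letting $x\downarrow0$ gives $\nu(\{0\})=0$ and $\alpha+\int\nu(d\theta)/\theta\le1$. Let $\mu$ consist of $\nu(d\theta)/\theta$, an atom $\alpha$ at infinity, and the remaining mass at $\theta=0$. Then $1-M(x)=\int\frac{\theta}{x+\theta}\,d\mu$, as required. ∎

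### 3.2 The inequalities

Define a second set of coefficients by

$$\kappa=\frac{2\Gamma}{1+\Gamma^2},\qquad c_t=\frac{2\kappa}{(e^{\beta_t}-1)d_t}=\frac{4a_t}{(1+\Gamma^2)(1+e^{\beta_t/2})^2}.$$

**Theorem 2 (Extrapolation inequalities).** *For every $Y\in[0,1]$,*

$$0\le\mathbb E[Y]-\sum_{t=1}^Ta_t\,m_Y(\beta_t)\le\Gamma\tag{4}$$

*and*

$$\Big|\sum_{t=1}^T\frac{c_t}{\mathbb E[e^{-\beta_tY}]}-1\Big|\le\kappa.\tag{5}$$

*Proof.* By Theorem 1 it suffices to treat Bernoulli variables. We use the classical Chebyshev–Markov rational functions (see Borwein and Erdélyi, 1995). For distinct reals $b_1,\dots,b_k$, let $v_j=e^{-b_j/2}$, $x_j=v_j^2$, and

$$R(v)=\prod_{j=1}^k\frac{v-v_j}{v+v_j}.$$

Since $R(-v)=1/R(v)$, there is a rational function $J$ with $J(v^2)=\frac12(R(v)+1/R(v))$. We have $|R|=1$ on the imaginary axis, so $J(-\theta)\in[-1,1]$ for all $\theta\ge0$. The poles of $J$ are simple and lie at the $x_j$, and $J(\infty)=1$. Using $(v_j-v_i)/(v_j+v_i)=\tanh((b_i-b_j)/4)$ to compute the residues, we get

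$$J(x)=1+\sum_{j=1}^k\frac{2x_j}{(x-x_j)\prod_{i\ne j}\tanh((b_i-b_j)/4)}.\tag{6}$$

First take the nodes $0,\beta_1,\dots,\beta_T$. The product in (6) equals $\Gamma$ for the node $0$ and $-\gamma_td_t$ for the node $\beta_t$. With $x_t=e^{-\beta_t}$, it follows that

$$\frac1{1+\theta}-\sum_ta_t\frac{x_t}{x_t+\theta}=\Gamma\,\frac{1-J(-\theta)}2\in[0,\Gamma],$$

which is (4). Next take the nodes $\beta_1,\dots,\beta_T$. Then $R(1)=\Gamma$ and $J(1)=1/\kappa$, so

$$\sum_tc_t\frac{1+\theta}{x_t+\theta}=\kappa\big(J(1)-J(-\theta)\big)=1-\kappa J(-\theta),$$

which gives (5). ∎

### 3.3 Sharpness

No other extrapolation rule, linear or not, has a smaller range of error than (4).

**Theorem 3 (Extremal mixtures).** *There are finitely supported probability measures $\mu_\pm$ on $[0,1]$ whose curves $m_\pm(b)=\int\sigma_p(b)\,\mu_\pm(dp)$ satisfy*

$$m_+(0)-m_-(0)=\Gamma,\qquad|m_+(b)-m_-(b)|\le\prod_{t=1}^T\Big|\tanh\frac{\beta_t-b}4\Big|\quad\text{for all }b\in\mathbb R.$$

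*Proof.* Let $R$ correspond to the nodes $\beta_1,\dots,\beta_T$. Put $u(v)=(v-1)/(v+1)$ and

$$H_\pm=\frac{1\mp uR}{1\pm uR}.$$

These real rational functions are odd, and $H_\pm(1)=1$. We have $|uR|<1$ in the right half-plane and $|uR|>1$ in the left half-plane. Hence $\operatorname{Re}H_\pm>0$ in the right half-plane, and all poles lie on the imaginary axis or at infinity. Positivity of the real part forces the poles to be simple, with positive coefficients. Pairing conjugate poles gives the expansion of Foster (1924),

$$H_\pm(v)=\int\frac{v}{1-p+pv^2}\,\mu_\pm(dp),$$

with finitely supported positive measures $\mu_\pm$ on $[0,1]$. Setting $v=1$ shows that they have mass one.

For $v=e^{-b/2}\neq1$, the expansion gives $m_\pm(b)=(vH_\pm(v)-v^2)/(1-v^2)$. Therefore

$$m_+(b)-m_-(b)=R(v)\,\frac{1-u(v)^2}{1-u(v)^2R(v)^2},$$

and by continuity this also holds at $b=0$. The fraction lies in $(0,1]$ and equals $1$ at $b=0$. Finally, $R(v)=\prod_t\tanh((\beta_t-b)/4)$. ∎

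## 4 PAC-Bayes bounds with no complexity term

Theorem 2 compares different tilts of the *same* random variable. Removing a point from different chunks leaves differently distributed posteriors, so the theorem does not apply directly. We resolve this by Poissonization, which is used only in the proofs.

Let $U=(U_1,\dots,U_T)$ be independent i.i.d. samples from $\mathcal D$ with sizes $N_t\sim\mathrm{Poisson}(n_t)$, and let $Z\sim\mathcal D$ be independent of them. The identity $k\,\mathbb P(N_t=k)=n_t\,\mathbb P(N_t=k-1)$ gives the Mecke formula

$$\mathbb E\sum_{z\in U_t}g(z,U\setminus z)=n_t\,\mathbb E[g(Z,U)]\tag{7}$$

for integrable $g$ that is symmetric within each chunk. The law of $(Z,U)$ on the right does not depend on $t$.

We also use the change of measure inequality $\mathbb E_\rho[g]\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi[e^g]$. In both bounds below, $\pi_T$ acts as a prior for the sample it was trained on, and $\rho$ may depend on $S$. To certify $\pi_T$ itself, take $K=0$.

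### 4.1 The bound with the exact constant

**Theorem 4 (Extrapolated PAC-Bayes bound).** *Fix $\delta\in(0,1)$ and $K\ge0$, and put*

$$V=\sum_t\frac{a_t^2}{n_t},\qquad Q=\Big(\sum_tn_t\beta_t^2\Big)^{1/2},\qquad\tau=\sqrt T+\sqrt{2\ln\tfrac2\delta},\qquad\varepsilon=\sqrt{\frac{V(K+\tau Q)}2}+\tau\sqrt V.$$

*For any $\pi_0$ and $\mathcal D$, with probability at least $1-\delta$, every $\rho$ with $\mathrm{KL}(\rho\|\pi_T)\le K$ satisfies*

$$\mathbb E_\rho[\tilde L(h)]-\varepsilon\le\mathbb E_\rho[L(h)]\le\mathbb E_\rho[\tilde L(h)]+\Gamma+\varepsilon.$$

*For a single draw $h\sim\pi_T$, we have $-\varepsilon\le L(h)-\tilde L(h)\le\Gamma+\varepsilon$ with probability at least $1-\delta-2e^{-K}$.*

For fixed rates, chunk proportions, $K$, and $\delta$, we have $\varepsilon=O(n^{-1/4})$.

*Proof.* We perturb the log-partition function and use its concentration, a method familiar from spin glasses (Panchenko, 2013). The key point is that tilting $\pi_T$ by the error $L-\tilde L$ produces another Gibbs posterior, with a different prior and shifted rates. For $\lambda\in\mathbb R$ and chunks $U$ of any sizes, let

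$$\Psi(\lambda,U)=\ln\int\exp\Big(\lambda L(h)-\sum_t\Big(\beta_t+\frac{\lambda a_t}{n_t}\Big)\sum_{z\in U_t}\ell(h,z)\Big)\pi_0(dh).$$

Let $\pi_{\lambda,U}$ be the corresponding probability measure, and put $X(\lambda,U)=\Psi(\lambda,U)-\Psi(0,U)$. Then

$$X(\lambda,S)=\ln\mathbb E_{\pi_T}\big[e^{\lambda(L(h)-\tilde L(h))}\big].$$

*Step 1: the mean under Poisson sampling.* Let $m_{z,U}$ be the tilted mean of $Y=\ell(h,z)$ under $h\sim\pi_{\lambda,U}$. For $z\in U_t$,

$$\mathbb E_{\pi_{\lambda,U}}[\ell(h,z)]=m_{z,U\setminus z}(\beta_t+\lambda a_t/n_t).$$

Since $|\partial_\lambda\Psi|\le1+\sum_t|a_t|N_t/n_t$, we may differentiate under the expectation. By (7),

$$\frac d{d\lambda}\mathbb E[\Psi(\lambda,U)]=\mathbb E\Big[m_{Z,U}(0)-\sum_ta_t\,m_{Z,U}\Big(\beta_t+\frac{\lambda a_t}{n_t}\Big)\Big].$$

The derivative of a tilted mean is minus a variance, so $|m_{Z,U}'|\le\frac14$. By (4), the right side therefore lies in $[-|\lambda|V/4,\ \Gamma+|\lambda|V/4]$. Integrating from zero gives

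$$\mathbb E[X(\lambda,U)]\le\Gamma\max(\lambda,0)+\lambda^2V/8.$$

*Step 2: fixed chunk sizes.* Adding a point $z$ to chunk $t$ changes $X$ by

$$\ln\mathbb E_{\pi_{\lambda,U}}\big[e^{-(\beta_t+\lambda a_t/n_t)\ell(h,z)}\big]-\ln\mathbb E_{\pi_{0,U}}\big[e^{-\beta_t\ell(h,z)}\big].$$

This is at most $r_t=\beta_t+|\lambda a_t|/n_t$ in absolute value. Put $r=(\sum_tn_tr_t^2)^{1/2}$, so that $r\le Q+|\lambda|\sqrt V$.

Couple $S_t$ and $U_t$ as initial segments of one i.i.d. sequence. Since $\mathbb E|N_t-n_t|\le\sqrt{n_t}$, the means of $X(\lambda,S)$ and $X(\lambda,U)$ differ by at most $\sum_tr_t\sqrt{n_t}\le r\sqrt T$. Replacing a point of $S_t$ changes $X$ by at most $2r_t$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$X(\lambda,S)\le\Gamma\max(\lambda,0)+\lambda^2V/8+\tau\big(Q+|\lambda|\sqrt V\big).\tag{8}$$

*Step 3: change of measure.* Apply (8) at $\pm\lambda$, where $\lambda=\sqrt{8(K+\tau Q)/V}$. With probability at least $1-\delta$,

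$$X(\lambda,S)+K\le\lambda(\Gamma+\varepsilon),\qquad X(-\lambda,S)+K\le\lambda\varepsilon.$$

Change of measure gives the first claim. For the second, Markov's inequality shows that, given $S$, each of the events $\pm\lambda(L(h)-\tilde L(h))>X(\pm\lambda,S)+K$ has probability at most $e^{-K}$. ∎

### 4.2 A root-$n$ bound for any evaluation loss

At the price of at most a factor of two in $\Gamma$, we obtain the usual sampling error. The certified quantity may also differ from the training loss.

For measurable $f:\mathcal H\times\mathcal Z\to[-1,1]$, let $F(h)=\mathbb E[f(h,Z)]$, $A(h)=\mathbb E|f(h,Z)|$, and

$$\tilde F(h)=\sum_{t=1}^T\frac{c_t}{n_t}\sum_{z\in S_t}e^{\beta_t\ell(h,z)}f(h,z).$$

Put $w_t=|c_t|e^{\beta_t}$, and note that $w_t\le4|a_t|$.

**Theorem 5 (Root-$n$ bound).** *Fix $\delta\in(0,1)$ and $K\ge0$, and put*

$$W=\sum_t\frac{w_t^2}{n_t},\qquad w=\max_t\frac{w_t}{n_t},\qquad C=K+\ln\frac2\delta+\sum_t\ln(e\sqrt{n_t}),\qquad\varepsilon'=\sqrt{2WC}+wC.$$

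*For any $\pi_0$ and $\mathcal D$, with probability at least $1-\delta$, every $\rho$ with $\mathrm{KL}(\rho\|\pi_T)\le K$ satisfies*

$$\big|\mathbb E_\rho[F(h)-\tilde F(h)]\big|\le\kappa\,\mathbb E_\rho[A(h)]+\varepsilon'.$$

*For a single draw $h\sim\pi_T$ and $K=0$, we have $|F(h)-\tilde F(h)|\le\kappa A(h)+\varepsilon'$ with probability at least $1-\delta$.*

*Proof.* We use a product of the kind that appears in betting proofs of PAC-Bayes bounds (Jang et al., 2023). Let $g_t(h,z)=c_te^{\beta_t\ell(h,z)}f(h,z)/n_t$. For $0\le\lambda<1/w$, define

$$\Phi_\lambda(h,U)=e^{-\lambda(F(h)+\kappa A(h))}\prod_t\prod_{z\in U_t}\big(1+\lambda g_t(h,z)\big)>0.$$

Write $\langle\cdot\rangle_U$ for expectation under the final posterior (1) computed from $U$. For Poisson chunks, let $G(\lambda)=\mathbb E\langle\Phi_\lambda(h,U)\rangle_U$. We claim that $G'\le0$.

Both $\Phi_\lambda$ and its derivative are bounded by a constant times $(1+N)2^N$, where $N=\sum_tN_t$. So we may differentiate under the expectation:

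$$G'(\lambda)=-\mathbb E\langle(F+\kappa A)\Phi_\lambda\rangle_U+\sum_t\mathbb E\sum_{z\in U_t}\big\langle g_t(h,z)\Phi_\lambda(h,U\setminus z)\big\rangle_U.$$

For $z\in U_t$, the posterior given $U$ is the posterior given $U\setminus z$ tilted by $e^{-\beta_t\ell(h,z)}$. The tilt cancels the exponential in $g_t$ and leaves only its normalizing constant. By (7), the double sum equals

$$\mathbb E\bigg[\big\langle f(h,Z)\Phi_\lambda(h,U)\big\rangle_U\sum_t\frac{c_t}{\langle e^{-\beta_t\ell(h,Z)}\rangle_U}\bigg].$$

By (5), the sum over $t$ is within $\kappa$ of $1$. Integrating over $Z$ bounds the display by $\mathbb E\langle(F+\kappa A)\Phi_\lambda\rangle_U$. This proves the claim, and hence $G(\lambda)\le G(0)=1$.

Since $\mathbb P(N_t=n_t)\ge1/(e\sqrt{n_t})$, conditioning on the chunk sizes yields

$$\mathbb E\,\mathbb E_{\pi_T}[\Phi_\lambda(h,S)]\le\prod_te\sqrt{n_t}.\tag{9}$$

The inequality $\ln(1+y)\ge y-y^2/(2(1-|y|))$, valid for $|y|<1$, gives

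$$\ln\Phi_\lambda(h,S)\ge\lambda\big(\tilde F(h)-F(h)-\kappa A(h)\big)-\frac{\lambda^2W}{2(1-\lambda w)}.$$

Apply Markov's inequality to (9), and then change measure. With probability at least $1-\delta/2$, every $\rho$ with $\mathrm{KL}(\rho\|\pi_T)\le K$ satisfies

$$\mathbb E_\rho[\tilde F-F-\kappa A]\le\frac C\lambda+\frac{\lambda W}{2(1-\lambda w)}.$$

The right side equals $\varepsilon'$ when $1/\lambda=w+\sqrt{W/(2C)}$. Repeating the argument with $-f$ proves the first claim. For a single draw, apply Markov's inequality to $\Phi_\lambda$ under the joint law of $(S,h)$. ∎

### 4.3 Updating one point at a time

The results extend to continuously varying rates, such as linear decay or exponential forgetting with a horizon proportional to $n$.

**Corollary 6.** *Let $g:[0,1]\to(0,\infty)$ be continuous and not constant, and let $\rho$ be the posterior obtained by absorbing the $i$-th point with rate $g(i/n)$. Then there are linear combinations of the training losses of $\rho$, with coefficients depending only on $g$ and $n$, whose difference from $\mathbb E_\rho[L(h)]$ tends to zero in probability. The convergence is uniform over $\pi_0$, $\ell$, and $\mathcal D$.*

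*Proof.* Fix $T$ distinct values $\beta_t$ in the range of $g$, and fix $\eta>0$. For large $n$, we can choose disjoint sets $S_t$ of a common size $m$ proportional to $n$, such that the points of $S_t$ have rates within $\eta$ of $\beta_t$. Condition on all other points and absorb them into the prior.

Let $\pi_T$ be the posterior with the rates in each $S_t$ rounded to $\beta_t$. Then $d\rho/d\pi_T\le e^{\eta Tm}$. Theorem 4 applies with $K=\eta Tm$, and $\varepsilon\to(\eta T\sum_ta_t^2/2)^{1/2}$ as $n\to\infty$. Also $\Gamma\le\tanh(\max g/4)^T$. Let $\eta\to0$, then $T\to\infty$, and take a diagonal sequence. ∎

**Discussion**

- For any evaluation loss $\ell'\in[0,1]$, Theorem 5 with $f=2\ell'-1$ gives an interval of length at most $2\Gamma+\varepsilon'$. One can therefore train with a bounded surrogate and certify the zero-one loss.
- Fix $T$, use equal chunks, and space the rates evenly in $[\beta,2\beta]$ with $\beta\le1$. The $a_t$ are then bounded uniformly in $\beta$, and the interval has length $O(\beta^T+\sqrt{\ln(n/\delta)/n})$. Thus root-$n$ accuracy, up to a logarithm, extends from $\beta\lesssim n^{-1/2}$ to $\beta\lesssim n^{-1/(2T)}$.
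- Taking $n_t\propto|a_t|$ minimizes $V$ and gives $V=\|a\|_1^2/n$. Close rates make $\|a\|_1$ large. Section 5.3 resolves the trade-off between this norm and $\Gamma$.
- The budget $K$ pays only for departure from the exact posterior, for example by a variational approximation. It can be chosen from a grid after seeing the data, using a union bound.

## 5 Optimality

A *certificate* is a function $B(S,h)$ intended as an upper bound on $L(h)$ for a draw $h\sim\pi_T$. It may depend on $\mathcal H$, $\ell$, the chunk sizes, and the rates. We call it *prior-free* if it does not depend on $\pi_0$. Theorem 4 gives a prior-free certificate that exceeds $L(h)$ by at most $\Gamma+o(1)$.

### 5.1 The product $\Gamma$ cannot be improved

**Theorem 7.** *Fix the chunk sizes, the rates, and $\delta,\eta>0$. There is a finite class of binary classifiers, with the zero-one loss, for which the following holds. If a prior-free certificate satisfies $\mathbb P(L(h)>B)\le\delta$ for all $\pi_0$ and $\mathcal D$, then for some $\pi_0$ and $\mathcal D$,*

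$$\mathbb P\big(B\ge L(h)+\Gamma-\eta\big)\ge1-\delta-\eta.$$

*Proof.* Let $\mathcal H$ contain all binary classifiers on $\{1,\dots,N\}$. For each sign, draw a problem at random as follows. Choose a labeling $y$ uniformly, and choose $p_1,\dots,p_N$ independently from the measure $\mu_\pm$ of Theorem 3. Under $\mathcal D$, the input $X$ is uniform and its label is $y(X)$. Under $\pi_0$, the error indicators $e_x=\mathbb 1[h(x)\ne y(x)]$ are independent with means $p_x$. Let $\mathbb P_\pm$ be the joint law of the problem, $S$, and $h\sim\pi_T$.

Condition on distinct training inputs $X_1,\dots,X_n$. They are distinct with probability at least $1-n^2/N$. The posterior is a product measure, so after averaging over the $p_x$, the $e_x$ are independent of each other and of $y$. Their means are $m_\pm(\beta_t)$ for inputs in $S_t$, and $m_\pm(0)$ for all other inputs.

It follows that $h=y\oplus e$ is uniform and independent of $e$, and the observed labels are $h(X_i)\oplus e_{X_i}$. Hence the law of $(S,h)$ depends on the sign only through the law of $(e_{X_1},\dots,e_{X_n})$. Since $m_+(\beta_t)=m_-(\beta_t)$ for every $t$, the two unconditional laws of $(S,h)$ are within $n^2/N$ in total variation.

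As $N\to\infty$, $L(h)=N^{-1}\sum_xe_x$ converges to $m_\pm(0)$ in $\mathbb P_\pm$-probability. Validity gives $B\ge m_+(0)-\eta/2$ with probability at least $1-\delta-o(1)$ under $\mathbb P_+$, and therefore also under $\mathbb P_-$. Under $\mathbb P_-$, we have $L(h)\le m_+(0)-\Gamma+\eta/2$ with probability $1-o(1)$. Take $N$ large and fix a suitable realization of the problem. ∎

### 5.2 A single learning rate is not enough

For the batch posterior, even complete knowledge of the prior does not reduce the worst-case slack.

**Theorem 8.** *Let $T=1$, with rate $\beta>0$, and let $\eta>0$. There is $\delta_0>0$ such that, for every sufficiently large $n$, some finite class of classifiers with the uniform prior has the following property. If a certificate satisfies $\mathbb P(L(h)>B)\le\delta_0$ for all $\mathcal D$, then for some $\mathcal D$,*

$$\mathbb P\big(B\ge L(h)+\tanh(\beta/4)-\eta\big)\ge\delta_0.$$

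*Proof.* We superpose two random energy models (Derrida, 1981). Write $\operatorname{od}(p)=p/(1-p)$, and let $q=1/(1+e^{\beta/2})$, so that $1-2q=\tanh(\beta/4)$. Choose $q<L_-<L_+<1-q$ with $L_+-L_-\ge\tanh(\beta/4)-\eta$, and put $k=\lceil qn\rceil$.

The inputs lie in $\{0,1\}^N$, every label is $0$, and $h_j(x)=x_j$. Under $\mathcal D$ the coordinates are independent, with means $\xi_j\in\{L_-,L_+\}$. Let $E_j$ be the number of training errors of $h_j$. Draw the $\xi_j$ i.i.d., with probabilities chosen so that both values are equally likely given $E_j=k$. Set $N=\lceil2/\mathbb P(E_1=k)\rceil$. The expected number of rules with exactly $k$ errors is then in $[2,3]$, and such a rule exists with probability at least $1-e^{-2}$.

The ratio of the binomial probabilities at $m+1$ and $m$ is $\operatorname{od}(L_\pm)(n-m)/(m+1)$. For $m\ge k$, it is at most $r_+=\operatorname{od}(L_+)/\operatorname{od}(q)<e^\beta$. For $m<k$ and large $n$, it is at least a constant $r_->1$. Consequently,

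$$\mathbb E\,\#\{j:E_j<k-M\}\le3\sum_{i>M}r_-^{-i},\qquad\mathbb E\sum_{j:E_j>k+M}e^{-\beta(E_j-k)}\le3\sum_{i>M}(r_+e^{-\beta})^i.$$

When a rule with $k$ errors exists, the sum inside the second expectation bounds the posterior mass of the rules with more than $k+M$ errors. So there is a constant $M$, independent of $n$, such that the drawn rule has between $k-M$ and $k+M$ errors with probability at least $3/4$. Call this event $\mathcal G$.

Given $S$, the draw is independent of the $\xi_j$. Given $S$ and $h=h_j$, the odds of $\xi_j=L_+$ are therefore $(\operatorname{od}(L_+)/\operatorname{od}(L_-))^{E_j-k}$. On $\mathcal G$, both values of $L(h)$ thus have conditional probability at least $c=1/(1+e^{\beta M})$.

Take $\delta_0=c/4$. Validity implies $\mathbb P(\mathcal G,\,B<L_+)\le1/4$, and so $\mathbb P(B\ge L_+,\,L(h)=L_-)\ge c/2$. Some realization of $\mathcal D$ attains at least this probability. ∎

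### 5.3 The optimal accuracy for an interval of learning rates

Fix $I=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$, and fix $\delta\in(0,\frac12)$. Let $\varepsilon_n^*$ be the infimum of the numbers $\varepsilon$ with the following property. For some division of $n$ points into chunks with rates in $I$, every $(\mathcal H,\ell)$ admits a prior-free certificate with

$$\mathbb P\big(L(h)\le B\le L(h)+\varepsilon\big)\ge1-\delta\qquad\text{for all }\pi_0,\mathcal D.$$

Let $\Omega=\{b\in\mathbb C:|\operatorname{Im}b|<\pi\}$, and let $\omega\in(0,1)$ be the harmonic measure of $I$ at $0$ in $\Omega\setminus I$. Equivalently, $\omega$ is the probability that planar Brownian motion started at $0$ hits $I$ before leaving $\Omega$.

**Theorem 9.** *We have $\varepsilon_n^*=n^{-\omega/2+o(1)}$. The upper bound holds in the form $\varepsilon_n^*=O(n^{-\omega/2}\ln^2n)$.*

*Proof.* For real $\beta$, the map $b\mapsto\tanh((\beta-b)/4)$ sends $\Omega$ conformally onto the unit disc. Put $s(b,b')=|\tanh((b-b')/4)|$ and $P(b)=\prod_t\tanh((\beta_t-b)/4)$, so that $P(0)=\Gamma$.

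*Upper bound.* Let $M_T$ be the maximum of $\prod_{i<j}s(b_i,b_j)$ over $T$ points of $I$, with $M_0=M_1=1$, and let $q_T=M_T/M_{T-1}$. Removing a point from a maximizer shows that $q_{T+1}\le s(\beta_-,\beta_+)^T$. Hence the first $T$ with $q_{T+1}\le n^{-1/2}$ is $O(\ln n)$, and it has $q_T>n^{-1/2}$.

Use a maximizer of $M_T$ as the rates, with chunks of equal size up to rounding. Removing a node shows that $|d_t|\ge q_T$. Adding a node shows that $|P|\le q_{T+1}$ on $I$.

The two-constants theorem (Ransford, 1995) states that a holomorphic function bounded by $1$ on $\Omega$ and by $q\le1$ on $I$ is bounded by $q^\omega$ at $0$. Thus $\Gamma\le n^{-\omega/2}$. Moreover, $|a_t|\le\Gamma\sqrt n/\tanh(\beta_-/4)$. In Theorem 5 we therefore have $W=O(T^2\Gamma^2)$, $w=O(T\Gamma/\sqrt n)$, and $C=O(\ln^2n)$. With $f=2\ell-1$, the certificate has slack at most $\kappa+\varepsilon'=O(\Gamma\ln^2n)$.

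*Lower bound.* On the real line, the Green function of $\Omega$ is $-\ln s$. Let $\nu$ be the Green equilibrium measure of $I$ (Saff and Totik, 1997, Section II.5). It is a probability measure on $I$ whose Green potential is continuous and equals a constant $\Lambda>0$ on $I$. This potential is harmonic off $I$ and vanishes at the boundary of $\Omega$ and at infinity, so its value at $0$ is $\Lambda\omega$.

Choose sets of $T$ distinct nodes in $I$ whose empirical measures converge weakly to $\nu$. These nodes are unrelated to the learner's rates. Continuity of $\ln s(0,\cdot)$ on $I$ gives $T^{-1}\ln\Gamma\to-\Lambda\omega$. Upper semicontinuity of $\ln s$, applied along convergent subsequences of maximizers of $|P|$, gives

$$\limsup_{T\to\infty}T^{-1}\ln\max_I|P|\le-\Lambda.$$

Fix $\eta>0$ and take $T=\lceil(1+\eta)\ln n/(2\Lambda)\rceil$. Then $n\max_I|P|^2\to0$ and $\Gamma=n^{-(1+\eta)\omega/2+o(1)}$.

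Take $\mu_\pm$ from Theorem 3 for these nodes, and average each of them with the point mass at $\frac12$. The new curves $m_\pm$ differ by $\Gamma/2$ at $0$. On $I$ they differ by at most $|P|$, and they are bounded away from $0$ and $1$ uniformly in $n$.

Now use the construction in the proof of Theorem 7. Whatever rates in $I$ the learner chooses, the two laws of $(e_{X_1},\dots,e_{X_n})$ are Bernoulli products with KL divergence $O(n\max_I|P|^2)=o(1)$. For $N$ large enough, the laws of $(S,h)$ are therefore $o(1)$ apart in total variation. At the same time, $|L(h)-m_\pm(0)|\le\Gamma/10$ with probability $1-o(1)$.

A certificate with slack $\Gamma/4$ would distinguish the two signs with error probability at most $\delta+o(1)$ under each. This is impossible for $\delta<\frac12$. Hence $\varepsilon_n^*\ge\Gamma/4$ for large $n$, and $\eta$ was arbitrary. ∎

## 6 Discussion

Data absorbed by a Bayesian update keep a definite amount of their value as evidence, and this value compounds over updates with different learning rates. Theorems 8 and 9 give a strict sense in which sequential processing helps a frequentist. The batch posterior cannot be certified tightly for all priors, whereas an arbitrarily small fixed range of learning rates allows vanishing error with no data held out.

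The results have limits, and several questions remain.

- For $T\ge2$, the lower bounds concern prior-free certificates. We do not know whether two rates already allow vanishing error when the prior is available.
- The exact constant $\Gamma$ comes with a sampling error of order $n^{-1/4}$, and the root-$n$ bound loses up to a factor of two in $\Gamma$. We do not know whether one bound can achieve both.
- A learner willing to withhold a fixed fraction of the data obtains root-$n$ accuracy from a test set. Our results concern what can be certified when every point is used for training.
- The training loss must be bounded, and the bounds weaken as the rates grow. Approximate posteriors, including the Gaussian ones of Wu et al., are covered only through their divergence from $\pi_T$.
- We have not run experiments or optimized the finite-sample constants.
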